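\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{The Two Tractable Domains of\\ Competitive Multi-unit Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study markets in which agents spend artificial incomes on lotteries over bundles of objects, and classify all preference domains that are closed under renaming and deleting objects. If every valuation is a concave transform of a matroid rank function, a competitive equilibrium can be computed in strongly polynomial time. If every valuation is all-or-nothing, it can be approximated in polynomial time. On every other domain it is PPAD-hard to clear the market within some constant relative error, when incomes may differ. Hardness persists with equal incomes if the domain contains the additive dichotomous preferences. I also show that, on those preferences, a single agent can manipulate the competitive solution by an unbounded factor.
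\end{abstract}

\section{Introduction}

A pseudo-market allocates scarce objects by giving each agent an artificial income and letting her buy probabilities of receiving them. Hylland and Zeckhauser (1979) proposed it for agents who need one object each. It has since become a benchmark for problems in which agents need several, such as the assignment of courses, shifts or interviews. A designer who wants to use it has to find the equilibrium prices, which is intractable when preferences are unrestricted. She must therefore decide which preferences agents are allowed to report.

Ortega (2017) studies a very simple option: each agent marks objects as acceptable or not, and wants as many acceptable objects as possible. He finds that even here the competitive equilibrium need not maximize the Nash product, so that the usual convex program does not compute it. He also points out that such preferences leave out features of real problems, such as complementarities. These two observations raise the question I answer in this paper. \emph{On which preference domains can the competitive solution be computed?}

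When incomes may differ, there are exactly two maximal such domains, unless all problems in the class PPAD can be solved in polynomial time. Each corresponds to one meaning of the word \emph{dichotomous}. In the first, agents divide \emph{objects} into acceptable and unacceptable ones and count the former, subject to a matroid constraint such as a quota or a limit of one object per time slot. In the second, agents divide \emph{bundles} into acceptable and unacceptable ones. Every domain that lies inside neither is hard, even to approximate. In particular, the two kinds of agents cannot in general be mixed.

The two domains are tractable for different reasons. In the second, a convex program survives. In the first, the demand for cheap objects does not depend on the prices of expensive ones, so prices can be found from the bottom up. I show that this property forces a valuation to be matroidal. The main work is to prove that, once both reasons fail, the valuations that make them fail are enough to encode any fixed point problem in PPAD.

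For equal incomes, the conclusion holds among all domains that contain Ortega's. Matroid constraints can be added to his model at no computational cost, whereas any non-matroidal valuation makes it hard. One such valuation has two slightly different positive values. Another has one pair of complements. A third has one course that clashes with two mutually compatible courses.

\subsection{Related Literature}

Three lines of work are close to this paper.

\begin{enumerate}
\item \emph{Assignment with dichotomous preferences.} Bogomolnaia and Moulin (2004) show that the competitive and egalitarian solutions coincide when each agent wants one acceptable object. Their domain is the intersection of my two. Ortega (2017) extends it towards the first, and Kurokawa et al.\ (2015) towards the second. Babaioff et al.\ (2021) study egalitarian mechanisms for matroid rank valuations.

\item \emph{Computation of pseudo-market equilibria.} Vazirani and Yannakakis (2025) solve the single-unit problem with two utility values, using the ascending prices of Devanur et al.\ (2008). Panageas et al.\ (2026) extend this method to separable utilities with two slopes. Their algorithm in essence covers Ortega's additive model, and I claim no novelty for that case. Mine carries the method over to arbitrary matroids and incomes.

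On the negative side, the single-unit problem is PPAD-hard with four values (Chen et al., 2022) and with three (Panageas et al., 2026); see also Braverman et al.\ (2026). So are Fisher markets with separable piecewise linear concave utilities (Chen and Teng, 2009; Vazirani and Yannakakis, 2011), even with a constant clearing error (Deligkas et al., 2024) and equal incomes (Goldberg et al., 2026). Othman et al.\ (2016) prove hardness for the deterministic mechanism of Budish (2011).

Each of these reductions concerns one class of utilities, from which it picks convenient members. Here the valuations are given and arbitrary. I borrow three devices from these papers: crowds of agents that hold a price in place, agents who turn a high price of one object into a low demand for another, and the tuning of supplies to cancel an unwanted price effect.

\item \emph{Results about all domains.} The classification has the form of Schaefer's (1978) theorem on satisfiability. Its equal-income version resembles the maximality of gross substitutes in Gul and Stacchetti (1999), with computation in place of existence. The closest general hardness theorem is that of Chen et al.\ (2017), which gives a sufficient condition for hardness of exchange economies when linear utilities are available as well. I add no auxiliary utilities to the domain, and my condition is matched by algorithms.
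\end{enumerate}

\subsection{Summary of Results}

Theorem \ref{thm:easy} gives algorithms for the two domains. Theorem \ref{thm:hard}, the main result, shows that every other domain is PPAD-hard for some constant clearing error, using unequal incomes. Theorem \ref{thm:equal} obtains the same with equal incomes for domains that contain the additive dichotomous valuations. Theorem \ref{thm:manip} returns to Ortega's model and shows that no selection of the competitive solution is strategy-proof, or even close to it.

Section \ref{sec:model} presents the model. Sections \ref{sec:easy} and \ref{sec:hard} contain the two halves of the classification, Section \ref{sec:manip} discusses manipulation, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Model}\label{sec:model}

A \textbf{valuation} on a finite set $E$ is a nondecreasing function $v:2^E\to\mathbb{Q}_+$ with $v(\emptyset)=0$. A \textbf{multi-unit assignment problem (MAP)} has a set $N$ of agents and a set $M$ of $m$ objects. Object $k$ has an integer capacity $q_k\ge1$. Agent $i$ has a rational income $b_i>0$ and a valuation $v_i$ on a set $E_i\subseteq M$. For a vector $x$, I write $x(S)=\sum_{k\in S}x_k$. For a number $a$, I write $a^+=\max\{a,0\}$.

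Agent $i$ chooses a lottery over subsets of $E_i$, as in Gul et al.\ (2019). Her \textbf{demand} $z_{ik}$ is the probability that she receives object $k$. Given prices $p\ge0$, the lottery is \textbf{optimal} if it maximizes her expected value subject to $p\cdot z_i\le b_i$. I keep Ortega's name for the solution.

\begin{definition}
An \textbf{$\eps$-constrained competitive equilibrium ($\eps$-CCE)} consists of prices $p\ge0$ and an optimal lottery for each agent such that, for every object $k$,
\[
\sum_i z_{ik}\le(1+\eps)q_k,\qquad\text{and}\qquad \sum_i z_{ik}\ge(1-\eps)q_k\ \text{ if }p_k>0 .
\]
A \textbf{CCE} is a $0$-CCE.
\end{definition}

Incomes are positive and unsold objects are free, so a CCE exists by the usual fixed point argument. The market is only required to clear in expectation. Requiring it to clear in every realization can only make the problem harder.

\subsection{Domains}

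A \textbf{domain} is a set of valuations that is closed under renaming objects and under restriction to subsets of objects. Thus an agent can always strike objects from her list. A MAP is \emph{on} a domain if all its valuations belong to that domain. A valuation $v$ on $E$ is
\begin{itemize}
\item \textbf{dichotomous} if $v(S)=|S|$, so that $E$ is the set of acceptable objects;
\item \textbf{matroidal} if $v=g\circ r$, where $r$ is the rank function of a matroid on $E$, and $g$ is strictly increasing and concave on $\{0,\dots,r(E)\}$;
\item \textbf{all-or-nothing} if it takes at most two values.
\end{itemize}
Dichotomous valuations with equal incomes give Ortega's model. They are matroidal.

\section{Two Tractable Domains}\label{sec:easy}

\begin{theorem}\label{thm:easy}
Incomes may be arbitrary.
\begin{enumerate}
\item[(a)] If all valuations are matroidal and are given by rank oracles, the prices and demands of a CCE can be computed in strongly polynomial time.
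\item[(b)] If all valuations are all-or-nothing and are given by lists of their minimal acceptable bundles, an $\eps$-CCE can be computed in time polynomial in the input size and $1/\eps$.
\end{enumerate}
\end{theorem}

The algorithm for (a) raises a common price for all unsold objects. When the agents can only just absorb some set of objects, that set is sold, incomes are charged, and the price rises again. The resulting CCE can be implemented by a lottery over assignments that respect all capacities. Part (b) is a routine use of the program of Eisenberg (1961) with utility caps, as in Bei et al.\ (2016). I include it to make the classification complete.

\section{All Other Domains}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Suppose a domain contains a valuation that is not matroidal and a valuation, possibly the same one, that is not all-or-nothing. Then there is a constant $\eps>0$, depending on the domain, such that computing an $\eps$-CCE of a MAP on this domain is PPAD-hard. The hard instances use unequal incomes, drawn from a fixed finite set.
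\end{theorem}

Suppose valuations are given by tables and PPAD cannot be solved in polynomial time. Theorems \ref{thm:easy} and \ref{thm:hard} then say that a domain admits a polynomial-time approximation scheme for arbitrary incomes \emph{if and only if} all its members are matroidal or all are all-or-nothing.

\subsection{Two Structural Lemmas}

The first lemma says what can be done with a valuation that is not matroidal.

\begin{definition}
A \textbf{link} consists of a valuation, positive rational \emph{nominal prices} $\pi$, a rational income $b$, and two distinct objects, the \emph{source} $o$ and the \emph{target} $e$, with the following property. For $p$ near $\pi$, the optimal demand $z(p)$ is unique and is a smooth rational function of $p$ with rational coefficients, and its \emph{gain} $\pi_o\,\partial z_e/\partial p_o$ is nonzero at $\pi$. The link is \textbf{backward} if $\pi_e<\min\{\pi_o,b\}$.
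\end{definition}

Multiplying $\pi$ and $b$ by a positive rational gives a link with the same gain.

\begin{example}[A timetable clash]
A student counts the courses she can attend. Course $\alpha$ clashes with $\beta$ and with $\gamma$, which are compatible with each other. Her income is $1$ and prices are near $(0.5,0.6,0.7)$. She buys $\{\beta,\gamma\}$ with probability $(1-p_\alpha)/(p_\beta+p_\gamma-p_\alpha)$, and $\{\alpha\}$ otherwise. Her demand for the cheap course $\alpha$ responds to the price of the more expensive course $\beta$, so this is a backward link.
\end{example}

\begin{lemma}\label{lem:link}
Every valuation that is not matroidal has a backward link.
\end{lemma}

The second lemma says what can be done with a valuation that is not all-or-nothing. A \textbf{minor} of $v$ is a valuation $S\mapsto v(S\cup A)-v(A)$ on a set of objects disjoint from $A$. It describes an agent for whom the objects in $A$ are free. I say that $A$ has been \emph{contracted}.

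\begin{lemma}\label{lem:minor}
Every valuation that is not all-or-nothing has a minor $u$, on a set $E$ with $|E|\ge2$ and a distinguished object $l$, of one of two types.
\begin{itemize}
\item An \textbf{extension}: $u(S)<u(E)$ for all $S\subsetneq E$, and $u(S)=u(l)>0$ for all $S\subsetneq E$ that contain $l$.
\item An \textbf{upgrade}: $E=\{l,k\}$ and $0<u(l)<u(k)=u(E)$.
\end{itemize}
\end{lemma}

When $l$ is cheap, an agent of either type first secures $l$ and then spends what is left on something better. I use such agents to amplify small changes in the demand for a cheap object into large changes in the demand for an expensive one. An extension does this directly, because the agent keeps $l$ whatever else she buys. An upgrade does not, because the agent gives up $l$ as she moves to $k$. But then $l$ is a Giffen good for her, and her upward-sloping demand can cancel the downward-sloping demand of others. The price of $l$ then responds to a small shock by the square root of that shock. Backward links carry the amplified signal down to the cheap objects again, which allows arbitrary cycles.

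\subsection{Equal Incomes}

\begin{theorem}\label{thm:equal}
Suppose a domain contains all dichotomous valuations and at least one valuation that is not matroidal. Then there is a constant $\eps>0$ such that computing an $\eps$-CCE on this domain is PPAD-hard even with equal incomes.
\end{theorem}

Hence, under the same complexity assumption, the matroidal valuations are the unique largest extension of Ortega's domain on which the competitive equilibrium with equal incomes is tractable.

\section{Manipulation by Individuals}\label{sec:manip}

Price effects that only run from cheap to expensive objects are harmless for computation, but they matter for incentives. Ortega (2017, Section 4) shows that groups can manipulate the CCE, and remarks that some selection from it cannot be manipulated by individuals. That remark is incorrect. To see this, I use problems in which there is nothing to select.

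\begin{lemma}\label{lem:unique}
Suppose valuations are dichotomous, and some CCE has positive prices and gives every object to some agent with a probability strictly between $0$ and $1$. Then all CCE have the same prices, and hence the same utilities.
\end{lemma}

\begin{example}[No selection is strategy-proof]
Table \ref{tab:ex} describes 21 agents with income $1$. If agent $a$ is truthful, she spends her income on $\alpha$ and $\beta$ and has utility $2$. If she hides $\alpha$, she buys $\beta$ for $4/9$. The remainder buys her $150/149$ units of $\delta$ and $\zeta$ in total, so her utility exceeds $2$. Lemma \ref{lem:unique} applies to both problems.
\end{example}

\begin{table}[ht]
\centering
\caption{Agent $a$ gains by hiding $\alpha$.}\label{tab:ex}
\begin{tabular}{|l|ccccc|}
\hline
 & $\alpha$ & $\beta$ & $\gamma$ & $\delta$ & $\zeta$\\ \hline
Agent $a$ & 1&1&0&1&1\\
4 agents & 1&1&1&0&0\\
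16 agents & 0&0&0&1&1\\ \hline
$q$ & 3&4&3&15&15\\ \hline
Prices, truthful report & $1/2$&$1/2$&$1/2$&$8/15$&$8/15$\\
Prices, $\alpha$ hidden & $4/9$&$4/9$&$4/9$&$149/270$&$149/270$\\ \hline
\end{tabular}
\end{table}

The gain in this example is small, but in general it has no bound.

\begin{theorem}\label{thm:manip}
For every integer $\ell\ge1$ there is a MAP with dichotomous valuations and equal incomes in which some agent accepts $\ell+1$ objects and receives fewer than $1+1/\ell$ in expectation in every CCE. If she hides one of them, she receives the other $\ell$ with certainty in every CCE.
\end{theorem}

\section{Conclusion}\label{sec:concl}

With arbitrary incomes, competitive multi-unit assignment is tractable on the matroidal and the all-or-nothing domains, and PPAD-hard on every domain contained in neither. With equal incomes, I have proved this for the domains that contain the dichotomous valuations. Whether equal incomes make any other domain tractable remains open. Finally, the competitive solution is severely manipulable even with dichotomous valuations, which strengthens Ortega's case for the egalitarian solution.

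\section*{Appendix: Proofs}

\noindent\textbf{Theorem \ref{thm:easy}(a)} \emph{With matroidal valuations, a CCE can be computed in strongly polynomial time.}

\begin{proof}
For a nondecreasing submodular function $\rho$ on $T$ with $\rho(\emptyset)=0$, let $P(\rho)=\{y\ge0: y(X)\le\rho(X)\ \forall X\subseteq T\}$. I use the polymatroid sum formula
\begin{equation}\label{eq:sum}
\max\Big\{\sum_i y_i(T): y_i\in P(\rho_i),\ \sum_i y_i\le q\Big\}=\min_{X\subseteq T}\Big\{\sum_i\rho_i(X)+q(T\setminus X)\Big\}.
\end{equation}
A maximizer can be found in strongly polynomial time, as can a minimizer of a submodular function (Schrijver, 2003, Chapters 44--47). Extend each rank function $r_i$ to $M$ by making the objects outside $E_i$ loops, and write $r_i(X|S)=r_i(X\cup S)-r_i(S)$.

\emph{The algorithm.} Let $S$ minimize $\sum_ir_i(S)-q(S)$, and give its objects price $0$. By (\ref{eq:sum}), each agent can receive a vector on $S$ that lies in $P(r_i)$ and has total $r_i(S)$, without exceeding any capacity. Set the remaining incomes to $\beta_i=b_i$. While $S\ne M$, perform the following round. For $X\subseteq M\setminus S$ and $t>0$, let
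\[
\rho_i^t(X)=\min\{r_i(X|S),\beta_i/t\},\qquad f_t(X)=\sum_i\rho_i^t(X)-q(X).
\]
Take the largest $t$ such that $f_t\ge0$ on all sets, and a nonempty $T$ with $f_t(T)=0$. Give the objects in $T$ price $t$. By (\ref{eq:sum}), their capacities split exactly into vectors $y_i\in P(\rho_i^t)$ with $y_i(T)=\rho_i^t(T)$. Give $y_i$ to agent $i$, subtract $t\,y_i(T)$ from $\beta_i$, and add $T$ to $S$.

In the first round, $f_t\ge0$ for small $t$ by the choice of $S$. After a round with price $t$, the new function is $X\mapsto f_t(T\cup X)-f_t(T)$ at that price, and so is nonnegative. Moreover, $f_t$ is continuous and nonincreasing in $t$, and $f_t(M\setminus S)<0$ for large $t$. So $t$ and $T$ exist in each round, and prices weakly increase. Every object with a positive price is sold out.

\emph{Optimality.} Let $S_0\subset S_1\subset\cdots$ be the successive sets $S$, let $0=t_0<t_1\le t_2\le\cdots$ be the prices, and let $z_i$ be the total vector of agent $i$. For every $X$,
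\[
z_i\big(X\cap(S_j\setminus S_{j-1})\big)\le r_i(X\cap S_j\,|\,S_{j-1})\le r_i(X\cap S_j)-r_i(X\cap S_{j-1}).
\]
Summing gives $z_i\in P(r_i)$. If $y_i(T)=r_i(T|S)$ in every round, then $z_i(M)=r_i(M)$. Otherwise let $j$ be the first round in which this fails, so that her income is exhausted by the end of round $j$. Every $x\in P(r_i)$ satisfies
\[
t_jx(M)-p\cdot x\le\sum_{h<j}(t_{h+1}-t_h)\,x(S_h)\le\sum_{h<j}(t_{h+1}-t_h)\,r_i(S_h)=t_jz_i(M)-b_i .
\]
In either case, no affordable lottery has expected rank above $z_i(M)$.

The set $\{x\in P(r_i):\lfloor z_i(M)\rfloor\le x(M)\le\lceil z_i(M)\rceil\}$ is an integral generalized polymatroid, and the intersection of two such polyhedra is integral (Frank and Tardos, 1988). Apply this to the product of these sets and to the capacity constraints. It follows that $(z_i)_i$ is a lottery over feasible assignments in which each agent receives an independent set of size $\lfloor z_i(M)\rfloor$ or $\lceil z_i(M)\rceil$. By Jensen's inequality, this lottery is optimal for $g_i\circ r_i$.

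\emph{Running time.} To find $t$ and $T$, start with $X=M\setminus S$. Let $t$ be the largest number with $f_t(X)\ge0$, which is found by sorting breakpoints, and let $X'$ minimize $f_t$ over the subsets of $X$. If $f_t(X')=0$, stop with $T=X$. Otherwise repeat with $X'\subsetneq X$, which lowers $t$. Nothing is lost by discarding $X\setminus X'$, because for $t'\le t$ and $Y\subseteq X$,
\[
f_{t'}(Y)-f_{t'}(Y\cap X')\ge f_t(Y)-f_t(Y\cap X')\ge f_t(Y\cup X')-f_t(X')\ge0 .
\]
The first inequality holds because $\min\{a,c\}-\min\{a',c\}$ is nondecreasing in $c$ when $a\ge a'$. The second is submodularity. There are thus $O(m^2)$ minimizations in total. Each $t$ is a sum of remaining incomes divided by an integer between $1$ and $q(M)$. Each new $\beta_i$ is either $0$ or the old one minus an integer multiple of $t$. So all numbers have polynomial length.
\end{proof}

\noindent\textbf{Theorem \ref{thm:easy}(b)} \emph{With all-or-nothing valuations, an $\eps$-CCE can be computed in time polynomial in the input size and $1/\eps$.}

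\begin{proof}
Assume $\eps\le1$ and drop agents whose valuation is zero. Let $B=\sum_ib_i$ and $\delta_i=b_i/(3B)$. Using a geometric grid, choose a concave piecewise linear function $F_i$ on $[0,1]$ whose one-sided slopes at each $u$ lie between $b_i/\max\{u,\delta_i\}$ and $1+\eps$ times that number. This takes $O(\eps^{-1}\log(1/\delta_i))$ pieces. Choose lotteries over minimal acceptable bundles and the empty set that maximize $\sum_iF_i(u_i)$ subject to the capacities, where $u_i$ is the probability of an acceptable bundle. This is a linear program. Let $p$ be optimal multipliers of the capacity constraints, and let $c_i$ be the cost of $i$'s cheapest acceptable bundle.

By complementary slackness, agent $i$ only uses acceptable bundles of cost $c_i$. Also $c_i$ is at most the left slope of $F_i$ at $u_i$ if $u_i>0$, and at least the right slope if $u_i<1$. Hence $u_ic_i\le(1+\eps)b_i$, and $c_i\le p\cdot q=\sum_ju_jc_j\le2B<b_i/\delta_i$. So $u_i>\delta_i$, and $u_ic_i\ge b_i$ unless $u_i=1$. The optimal probability $\min\{1,b_i/c_i\}$ therefore lies between $u_i/(1+\eps)$ and $u_i$. Scaling each lottery down to that probability gives an $\eps$-CCE.
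\end{proof}

\noindent\textbf{Lemma \ref{lem:link}} \emph{Every valuation that is not matroidal has a backward link.}

\begin{proof}
Let $v$ be a nonzero valuation on $E$ with no backward link. I show that it is matroidal. Call a positive rational $p$ \emph{generic} if all bundles have different costs and no three points $(p(S),v(S))$ lie on a line of positive slope. No three vertices of a cube are collinear, so this excludes finitely many hyperplanes. As $\mu$ falls from $\infty$ to $0$, the maximizer of $v(S)-\mu p(S)$ then runs through a \emph{path} of bundles of increasing cost and value. The path starts at $\emptyset$ and ends at value $v(E)$, and exactly two bundles tie at each switch.

Let $S,S'$ be consecutive on the path and let $p(S)<b<p(S')$. The unique optimal lottery at income $b$ mixes $S$ and $S'$, giving $S'$ probability
\[
\theta=\frac{b-p(S)}{p(S')-p(S)},\qquad\text{so that}\qquad \frac{\partial\theta}{\partial p_o}=\frac{-z_o}{p(S')-p(S)} .
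\]
This remains true at nearby prices. The derivative is nonzero for $o\in S\cup S'$, and $z_e$ equals $\theta$ or $1-\theta$ for $e\in S\triangle S'$. If such $e$ and $o$ had $p_e<p_o$, then an income close to $p(S')\ge p_o$ would give a backward link. Therefore \emph{every path adds one object at a time, in increasing order of price.}

Let $\Delta$ be the smallest positive difference between values of $v$. I use two observations.
\begin{enumerate}
\item[(i)] If each object outside $T$ costs more than $p(T)v(E)/\Delta$, the path contains the cheapest subset of $T$ with value $v(T)$. To see this, choose $\mu$ with $\mu p(T)<\Delta$ and $\mu p_k>v(E)$ for $k\notin T$.
\item[(ii)] Call prices \emph{nearly equal} if their ratios are below $1+\Delta/v(E)$. If $A$ is on the path, $|A'|=|A|$, and prices are nearly equal on $A\cup A'$, then $v(A')\le v(A)$. Indeed, a $\mu$ that supports $A$ has $\mu p(A)\le v(E)$, so $\mu(p(A')-p(A))<\Delta$.
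\end{enumerate}
Call $I$ \emph{independent} if removing any object lowers its value. Every bundle on a path is independent. The proof now has four steps.

\emph{1. An independent $I\subseteq T$ extends to an independent $J\subseteq T$ with $v(J)=v(T)$.} Use three widely separated price levels for $I$, $T\setminus I$ and $E\setminus T$. By (i), the path contains $I$ and such a $J$, and its bundles are nested.

\emph{2. Subsets of an independent $J$ are independent, and their value is a concave function of their size.} Use nearly equal prices on $J$ and very high prices elsewhere. The path contains $J$, and hence every initial segment of $J$ in the price order. Any subset can be made an initial segment. It is then independent, and by (ii) it has the largest value among subsets of $J$ of its size. The value added per unit of cost falls along the path. Letting the prices on $J$ tend to equality gives concavity.

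\emph{3. If $k,l\notin A$ and $A+k$ and $A+l$ are independent, they have the same value.} Suppose $v(A+k)<v(A+l)$. Step 1 with $I=A+k$ and $T=A+k+l$ shows that $T$ is independent. This contradicts step 2.

\emph{4. Every independent $I$ has $v(I)=g(|I|)$, where $g(j)=\max_{|S|=j}v(S)$.} Use nearly equal prices on $E$, with the objects of $I$ cheapest. Let $A$ be the last bundle on the path that is contained in $I$. Suppose there is some $k\in I\setminus A$. By step 2, $v(A+k)>v(A)$, so the path continues to some $A+l$ with $l\notin I$. By step 3, the cheaper bundle $A+k$ has the same value as $A+l$, which is impossible. So $I$ is on the path, and (ii) applies.

By steps 2 and 4, independence is hereditary, and $g$ is strictly increasing and concave on the sizes of independent sets. By step 1, all maximal independent subsets of $T$ have value $v(T)$, and hence the same size. So the independent sets form a matroid, and its rank function $r$ satisfies $v=g\circ r$.
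\end{proof}

\noindent\textbf{Lemma \ref{lem:minor}} \emph{Every valuation that is not all-or-nothing has an extension or an upgrade as a minor.}

\begin{proof}
Among the minors that take at least three values, let $u$ have the smallest set of objects $E$. Let $T$ be minimal with $0<u(T)<u(E)$. If $|T|\ge2$, any $k\in T$ has $u(k)=0$, and contracting $k$ leaves three values. So $T=\{l\}$.

Contracting $l$ leaves two values, so every set that contains $l$ has value $u(l)$ or $u(E)$. If a proper subset containing $l$ had value $u(E)$, the restriction to it would take three values. So all such subsets have value $u(l)$. If $u(E-l)<u(E)$, then $u$ is an extension.

Now suppose $u(E-l)=u(E)$. If $|E|\ge3$, take any $k\ne l$. Then $u(k)\le u(\{k,l\})=u(l)<u(E)$. The restriction to $E-l$ takes two values, so $u(k)=0$. But then contracting $k$ leaves three values. So $|E|=2$ and $u$ is an upgrade.
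\end{proof}

\noindent\textbf{Theorem \ref{thm:hard}} \emph{On a domain that is neither matroidal nor all-or-nothing, computing an $\eps$-CCE with unequal incomes is PPAD-hard for some constant $\eps>0$.}

\medskip
I start with an auxiliary problem, a variant of the threshold games of Papadimitriou and Peng (2021). A \textbf{network} is a directed graph with in-degrees and out-degrees at most $2$, and with a threshold $t_x\in\{1,2\}$ at each node $x$. A \textbf{solution} consists of numbers $a_x\ge0$ such that, with $I_x=\sum_{y\to x}a_y$,
\begin{equation}\label{eq:net}
I_x\le t_x-0.4\ \Longrightarrow\ a_x\ge3,\qquad\qquad I_x\ge t_x+0.4\ \Longrightarrow\ a_x\le0.1 .
\end{equation}

\begin{lemma}\label{lem:net}
Finding a solution of a network is PPAD-hard.
\end{lemma}

\begin{proof}
In the problem \textsc{Pure-Circuit}, each variable is the output of one gate and the input of one gate. Values in $\{0,1,\bot\}$ must be assigned so that all gates are satisfied:
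\begin{itemize}
\item NOT negates an input in $\{0,1\}$.
\item NOR outputs $1$ if both inputs are $0$, and $0$ if some input is $1$.
\item PURIFY has two outputs. At least one is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.
\end{itemize}
This problem is PPAD-complete (Deligkas et al., 2022, Corollary 2.3).

Use a node for each variable. Read $a_x\le0.1$ as $0$, $a_x\ge3$ as $1$, and anything else as $\bot$. A node with threshold $1$ implements NOT or NOR of its predecessors. For PURIFY, send the input to two new nodes with thresholds $1$ and $2$. Both negate an input in $\{0,1\}$. The first reads $0$ if the input is at least $1.5$, and the second reads $1$ if it is at most $1.5$. Follow each of them by a NOT.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Given a network, I build a MAP such that the prices of any $\eps$-CCE yield a solution.

\medskip\noindent\emph{Preliminaries.}
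Minors of valuations in the domain may be used freely. Each contracted object is supplied privately to the agent, with capacity $3$. Its price is then zero in any $\eps$-CCE with $\eps\le1/2$, so on the other objects her lottery is optimal for the minor. In particular, I may use agents who want a single object: take a minimal bundle of positive value and contract all its objects but one.

Numbers of agents and capacities will be rationals from a finite set that does not depend on the network. Multiplying them all by a common denominator gives a genuine MAP. The demand of a group is its size times its average demand.

Fix an integer $\lambda\ge2$. Every object has a nominal price $\pi$ and a \textbf{ballast} of some thickness $\tau$. This is a group of $\lambda\tau$ agents with income $\pi/\lambda$ who want only that object. At price $p$ they demand $\min\{\lambda\tau,\tau\pi/p\}$. So for large $\tau$, if they demand at least $\tau-O(1)$, then $p/\pi\le1+O(1/\tau)$. If they demand at most $\tau+O(1)$, then $p/\pi\ge1-O(1/\tau)$.

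There are three constants. I first choose a large integer $L$, and afterwards a large integer $W$ and a small $\eps$. The symbols $O,\Omega,\Theta,o$ refer to $L\to\infty$. The symbol $\nu$ denotes any quantity bounded in absolute value by $C(L)(\eps+1/W)$, for some function $C$. It can therefore be made smaller than any prescribed power of $1/L$. All these bounds are uniform over networks and equilibria.

An \textbf{anchored} object has a ballast of thickness $W$ and capacity $W$, and is wanted by only one other group, whose size depends only on $L$. Its price is its nominal price plus $\nu$. All other capacities depend only on $L$, so their clearing errors are $\nu$.

Apply Lemma \ref{lem:minor} to a valuation in the domain that is not all-or-nothing, and let $u$ be the resulting minor.

\medskip\noindent\emph{Case 1: $u$ is an extension.}
There is a $c\in(0,1)$ with the following property. Suppose $p_k>0$ and $p_l\le c\,p_k$ for all $k\in E-l$. Then an agent with valuation $u$ and income $b<p(E)$ has the unique demand
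\begin{equation}\label{eq:reader}
z_l=\min\{1,b/p_l\},\qquad z_k=\frac{(b-p_l)^+}{p(E-l)}\quad(k\ne l).
\end{equation}
To see this, consider the upper concave envelope of the points $(p(S),u(S))$. Any bundle other than $\emptyset$, $\{l\}$, $E-l$ and $E$ costs more than $\{l\}$ and is worth no more. For small $c$, the slope from $\emptyset$ to $\{l\}$ exceeds the slope from $\{l\}$ to $E$. Also $E-l$ lies strictly below the latter segment, because it costs almost as much as $E$ and has a lower value. So only $\emptyset$, $\{l\}$ and $E$ are used, which gives (\ref{eq:reader}).

Next I need a \textbf{chain}: links $1,\dots,J$, with $J\ge2$, such that link $j$ has source price $\pi_{j-1}$, target price $\pi_j$ and gain $\kappa_j$, and
\begin{equation}\label{eq:chain}
\pi_J=1,\qquad H:=\pi_0>1/c,\qquad \kappa:=\kappa_1\cdots\kappa_J>0 .
\end{equation}
A large even number of rescaled copies of the backward link from Lemma \ref{lem:link} is a chain. Put $\eta=L^{-J-3}$ and $P=(|E|-1)H$.

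\emph{The market.} Each node $x$ has objects $k_0^x,\dots,k_J^x$ with nominal prices $\pi_0,\dots,\pi_J$, each with a ballast of thickness $L$. There are three further kinds of agents.
\begin{itemize}
\item For each $x$ and $j$, one \emph{link agent} has the valuation and income of link $j$. Her source is $k_{j-1}^x$ and her target is $k_j^x$. Her other objects are anchored at their nominal prices.
\item For each arc $y\to x$, there are $L^{J+2}$ \emph{readers} with valuation $u$ and income $1+t_y\eta$. Their object $l$ is $k_J^y$, and one of their other objects is $k_0^x$. The rest are anchored at $H$.
\item For each $x$, there are $L^{J+4}$ \emph{guards} with income $(1+1/L)H$ who want only $k_0^x$.
\end{itemize}
The capacity of $k_j^x$ is $L$ plus the nominal demand of these agents. For a link agent, this is her demand at nominal prices. For a reader, it is one unit of $l$ and nothing else. For a guard, it is one unit. Fix an $\eps$-CCE and write the price of $k_j^x$ as $\pi_j(1+s_j^x)$. I omit $x$ when it is clear.

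\emph{Step 1: every $s_j$ is $O(1/L)$.} For $0<j<J$ this holds because only two link agents compete with the ballast.

If $s_0\le0$, guards and readers take at least their nominal demand for $k_0$, so $s_0\ge-O(1/L)$. If $s_0\ge2/L$, the guards fall short of their nominal demand by at least $L^{J+4}/(L+2)$. The readers and the link agent can make up at most $2L^{J+2}+1$. So $s_0<2/L$.

Readers never exceed their nominal demand for $k_J$, so $s_J\le O(1/L)$. By (\ref{eq:chain}) and the bounds so far, (\ref{eq:reader}) applies to every reader. If $s_J\le0$, readers therefore take exactly their nominal demand for $k_J$, so $s_J\ge-O(1/L)$.

\emph{Step 2: the chain.} Each reader on the arc $y\to x$ demands
\[
\theta_{yx}=(1+o(1))\,(t_y\eta-s_J^y)^+/P
\]
of $k_0^x$. By step 1, the demands of the link agents can be expanded around nominal prices. The ballast of $k_j$ falls short of $L$ by $Ls_j/(1+s_j)$. Market clearing thus reads
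\begin{align}
(1+o(1))Ls_0&=L^{J+2}\textstyle\sum_{y\to x}\theta_{yx}+O(|s_0|+|s_1|)-\sigma_0+\nu,\label{eq:c0}\\
(1+o(1))Ls_j&=(\kappa_j+o(1))s_{j-1}+O(|s_j|+|s_{j+1}|)+\nu\qquad(0<j<J),\label{eq:cj}\\
(1+o(1))Ls_J&=(\kappa_J+o(1))s_{J-1}+O(|s_J|)-\sigma_J+\nu.\label{eq:cJ}
\end{align}
Here $\sigma_0\ge0$ is the shortfall of the guards, which is zero unless $s_0>1/L$. Similarly, $\sigma_J\ge0$ is the shortfall of the readers, which is zero unless $s_J>t_x\eta$.

Since $\sigma_J>0$ implies $s_J>0$, equation (\ref{eq:cJ}) gives $|s_J|=O(|s_{J-1}|/L)+\nu$ in all cases. Downward induction in (\ref{eq:cj}) then absorbs the $O(\cdot)$ terms into the left side, and gives $s_j=(1+o(1))\kappa_js_{j-1}/L+\nu$ for $0<j<J$. Hence
\begin{equation}\label{eq:pass}
s_J\le(1+o(1))\,\kappa L^{-J}s_0+\nu,\qquad\text{with equality if }s_J\le t_x\eta .
\end{equation}
The $O(\cdot)$ term in (\ref{eq:c0}) is absorbed in the same way.

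\emph{Step 3: the guards are inactive.} If $s_0<0$, then $\sigma_0=0$, and (\ref{eq:c0}) gives $s_0\ge-|\nu|$. By (\ref{eq:pass}), $s_J\ge-|\nu|$ at every node. So every $\theta_{yx}$ is $O(\eta)$, and (\ref{eq:c0}) gives $s_0\le O(L^{-2})$. Therefore $\sigma_0=0$ at every node.

\emph{Step 4: the solution.} Define
\[
a_x=\frac{\kappa L}{P}\,\big(t_x-s_J^x/\eta\big)^+ .
\]
Then $\theta_{yx}=(1+o(1))\,\eta a_y/(\kappa L)$. Combining (\ref{eq:c0}) and (\ref{eq:pass}),
\[
s_J^x/\eta\le(1+o(1))I_x+o(1),\qquad\text{with equality if }s_J^x/\eta\le t_x .
\]
If $I_x\le t_x-0.4$, then $a_x\ge0.3\,\kappa L/P\ge3$. If $I_x\ge t_x+0.4$, then $s_J^x/\eta\le t_x$ is impossible, so $a_x=0$. Thus (\ref{eq:net}) holds.

\medskip\noindent\emph{Case 2: $u$ is an upgrade.}
Normalize $u(l)=1$ and $u(k)=u(E)=w>1$. Suppose $0<wp_l<p_k$. An agent with income $b\le p_l$ buys only $l$, with probability $b/p_l$. If $p_l\le b\le p_k$, she buys $k$ with probability $(b-p_l)/(p_k-p_l)$, and $l$ otherwise. Fix an integer $H>2w$, and put $h=H-1$ and $\eta=L^{-3}$.

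\emph{The market.} Each node $x$ has two objects.
\begin{itemize}
\item Object $l_x$ has nominal price $1$, a ballast of thickness $1/h$, and capacity $1+1/h+t_x\eta$.
\item Object $k_x$ has nominal price $H$, a ballast of thickness $L$, and capacity $L$ plus the out-degree of $x$.
\end{itemize}
For each node $x$, one \emph{reader} has income $1$ and valuation $u$ on $(l_x,k_x)$. For each arc $x\to y$, one \emph{relay} has income $H$ and valuation $u$ on $(l_y,k_x)$. Fix an $\eps$-CCE. Write the prices of $l_x$ and $k_x$ as $1-\xi_x$ and $H+\zeta_x$.

\emph{Step 1: rough bounds.} At most three agents compete with the ballast of $k_x$, so $\zeta_x=O(1/L)$. A relay can thus obtain value $w-O(1/L)$. Her value is at most $1+(w-1)z_k$, so $z_k=1-O(1/L)$ and she spends $O(1/L)$ on her object $l$. Total spending on $l_x$ is then at most $1+1/h+O(1/L)$, which gives $\xi_x\ge-O(1/L)$. In particular, $wp_l<p_k$ for every reader and relay.

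If $\xi_x\ge1/2$, the ballast demands at least $2/h$ of $l_x$, and the reader at least $1-1/(H+\zeta_x)$. This exceeds the capacity by $1/h-1/H-o(1)$, which is impossible. So $\xi_x<1/2$.

\emph{Step 2: the expensive objects.} Put
\[
\theta_x=\frac{\xi_x^+}{h+\xi_x+\zeta_x},\qquad \varphi_{xy}=\frac{\zeta_x^+}{h+\xi_y+\zeta_x}.
\]
The reader of $x$ demands $\theta_x$ of $k_x$, and the relay on $x\to y$ demands $1-\varphi_{xy}$. Clearing of $k_x$ gives $L\zeta_x/(H+\zeta_x)+\sum_{x\to y}\varphi_{xy}=\theta_x+\nu$. Hence
\begin{equation}\label{eq:zeta}
\zeta_x=(1+o(1))\,H\theta_x/L+\nu .
\end{equation}
If $\zeta_x\ge0$, the relay demands $\varphi_{xy}$ of $l_y$. If $\zeta_x<0$, she has at most $|\zeta_x|=\nu$ left to spend on it. In both cases her demand for $l_y$ is $\varphi_{xy}+\nu$.

\emph{Step 3: the cheap objects.} Let $\Phi_x$ be the demand of the ballast and the reader for $l_x$, minus $1+1/h$. Clearing of $l_x$ gives
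\begin{equation}\label{eq:Phi}
\Phi_x+\sum_{y\to x}\varphi_{yx}=t_x\eta+\nu .
\end{equation}
If $\xi_x<0$, then $\Phi_x=(1+1/h)\,\xi_x/(1-\xi_x)<0$. If $\xi_x\ge0$, the terms of first order cancel:
\[
\Phi_x=\frac{\xi_x}{h(1-\xi_x)}-\frac{\xi_x}{h+\xi_x+\zeta_x}
=\frac{\xi_x(H\xi_x+\zeta_x)}{h(1-\xi_x)(h+\xi_x+\zeta_x)}=\Theta(\xi_x^2)+\nu .
\]
The last equality uses (\ref{eq:zeta}). By (\ref{eq:Phi}), $\xi_x\le O(\sqrt\eta)$. So $\xi_x=o(1)$ at every node.

\emph{Step 4: the solution.} Define $a_x=\zeta_x^+/(h\eta)$. Then $\varphi_{yx}=(1+o(1))\,\eta a_y$, and (\ref{eq:Phi}) becomes
\[
\Phi_x/\eta=t_x-(1+o(1))I_x+o(1).
\]
If $I_x\le t_x-0.4$, then $\Phi_x\ge0.3\eta$, so $\xi_x$ is positive and $\Omega(\sqrt\eta)$. By (\ref{eq:zeta}), $a_x=\Omega(1/(L\sqrt\eta))=\Omega(\sqrt L)\ge3$. If $I_x\ge t_x+0.4$, then $\Phi_x\le-0.3\eta$, so $\xi_x<0$. Then $\theta_x=0$, and (\ref{eq:zeta}) gives $a_x\le0.1$. Thus (\ref{eq:net}) holds.

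\medskip
In both cases the market has a bounded number of agents and objects per node, and $a$ is computed from the prices in polynomial time. Lemma \ref{lem:net} completes the proof.
\end{proof}

\noindent\textbf{Theorem \ref{thm:equal}} \emph{If a domain contains the dichotomous valuations and one that is not matroidal, hardness holds with equal incomes.}

\begin{proof}
Take a backward link for the non-matroidal valuation $v$, scaled to have income $1$. Choose rationals with $\pi_e<\pi'<\pi''<\min\{1,\pi_o\}$.

Consider a dichotomous agent who accepts two objects with different prices, and whose income is slightly above the lower price. She is a link from the cheaper object to the other, with negative gain. Put one or two such links in front of the backward link. This gives the sequence of prices $\pi'',\pi_o,\pi_e$ or $\pi',\pi'',\pi_o,\pi_e$, and for one of the two the product of the gains is positive. The dichotomous valuation on two objects is also an extension, for which (\ref{eq:reader}) holds with any $c<1$. So this sequence is a chain, after dividing all prices and incomes by $\pi_e$.

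Apply Case 1 above to this chain, with $\lambda$ and $L$ large, and multiply prices and incomes by $\pi_e$ again. For some $\eps>0$, this gives hard instances with the following properties.
\begin{itemize}
\item Agents with valuation $v$ have income $1$.
\item All others are dichotomous, accept at most two objects, and have incomes in a fixed finite set of rationals in $(0,1)$.
\item Each object is wanted by a bounded number of agents. Because of its ballast, its capacity is smaller than the number of dichotomous agents who accept it.
\end{itemize}

Choose an integer $D$ such that $Db_i$ is an integer of at least $4$ for each dichotomous agent $i$, and let $Q$ be large. For each such $i$, add $2D$ new objects, her \emph{tokens}, each of capacity $Q$. Add $2Q$ \emph{holders} with income $1$ who accept exactly these tokens. Let $i$ also accept $(1-b_i)D$ of her tokens, and raise her income to $1$. All incomes are now equal. Consider an $\eps'$-CCE of this market, and put $\delta=\eps'+1/Q$, which I take to be small.

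No token is free, since all $2Q$ holders would take it. So the holders take $Q(1+O(\delta))$ of each token. If one of $i$'s tokens were cheaper than another, then, since some holder buys the dearer one, all holders would take the cheaper one in full. So her tokens have a common price. The holders are not satiated and spend everything, so this price is $(1+O(\delta))/D$.

A dichotomous agent can afford all her tokens together with any of her original objects that cost at most $1.5/D$. An original object with such a price would therefore be taken in full by all dichotomous agents who accept it, which exceeds its capacity. So all original objects cost more than $1.5/D$, and hence more than any token. Agent $i$ thus buys all the tokens she accepts, and then chooses optimally among the original objects with income $b_i+O(\delta)$. Her demand is within $O(D\delta)$ of an optimal demand for income $b_i$. For a small enough constant $\delta$, the prices of the original objects therefore support an $\eps$-CCE of the original market.
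\end{proof}

\noindent\textbf{Lemma \ref{lem:unique}} \emph{With dichotomous valuations, CCE prices are unique if some CCE has positive prices and a fractional demand for every object.}

\begin{proof}
By assumption, each object is accepted by more agents than its capacity. So in every CCE all prices are positive and all objects are sold out. Agents buy acceptable objects in increasing order of price.

Suppose $(Z,p)$ and $(Z',p')$ are CCE with $p\ne p'$, and one of them is the given CCE. Let $t$ be the least value of $\min\{p_k,p'_k\}$ over objects whose prices differ. By symmetry, assume $t=p_k<p'_k$. The objects that cost less than $t$ are the same in both equilibria, and have the same prices. So agent $i$ has the same income $\beta_i\ge0$ left after buying them.

Let $T=\{j:p_j=t\}$. These objects cost at least $t$ under $p'$, so
\[
z_i(T)=\min\{|E_i\cap T|,\beta_i/t\}\ge z'_i(T).
\]
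Both sides sum to $q(T)$, so equality holds for every $i$. If $|E_i\cap T|\le\beta_i/t$, agent $i$ receives all of $E_i\cap T$ in both equilibria. Otherwise $z'_i(T)=\beta_i/t$, which forces $z'_{ik}=0$. Thus $z'_{ik}\in\{0,1\}$ and $z_{ik}\ge z'_{ik}$ for all $i$. Both columns sum to $q_k$, so they coincide. Neither equilibrium has a fractional demand for $k$, a contradiction.
\end{proof}

\noindent\textbf{Theorem \ref{thm:manip}} \emph{By hiding one object, an agent can raise her utility from below $1+1/\ell$ to $\ell$.}

\begin{proof}
Let every income be $D=6\ell$, and put $K=12\ell^2$. There are $2D$ tokens, and two holders who accept exactly these. An agent with \emph{allowance} $A$ accepts $D-A$ tokens, besides the objects named below. The capacity of a token is one plus the number of agents other than the holders who accept it. At token price $1$, each holder takes half a unit of each token, and an agent with allowance $A$ has $A$ left after buying hers.

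The other objects are $\alpha$ with capacity $4$, $\beta$ with capacity $1+\ell K$, and $\gamma_1,\dots,\gamma_\ell$ with capacity $2$ each. They are accepted as follows.
\begin{itemize}
\item Six agents with allowance $1$ accept $\alpha$. Three such agents accept $\beta$. For each $j$, six such agents accept $\gamma_j$.
\item One agent with allowance $4$ accepts $\alpha$ and $\beta$.
\item For each $j$, $K$ agents with allowance $5$ accept $\beta$ and $\gamma_j$.
\item The manipulator accepts $\alpha,\gamma_1,\dots,\gamma_\ell$ and no tokens.
\end{itemize}
If she is truthful, the market clears at token price $1$ and
\[
p_\alpha=3,\qquad p_\beta=4,\qquad p_{\gamma_j}=\tfrac12\big(6+K+(D-3)/\ell\big)>6\ell^2 .
\]
She takes $\alpha$ and spreads $D-3$ evenly over the $\gamma_j$, which buys less than $1/\ell$ in total.

If she hides $\alpha$, the market clears at token price $1$ and $p_\alpha=2$, $p_\beta=5$, $p_{\gamma_j}=6$. The agents with allowance $5$ now spend all of it on $\beta$, and she buys every $\gamma_j$ in full.

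In both equilibria, each object is bought fractionally by a holder or by an agent with allowance $1$. By Lemma \ref{lem:unique}, her utilities are the same in every CCE of the respective problem.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babaioff, M., Ezra, T., Feige, U., 2021. Fair and truthful mechanisms for dichotomous valuations. AAAI. arXiv:2002.10704.

Bei, X., Garg, J., Hoefer, M., Mehlhorn, K., 2016. Computing equilibria in markets with budget-additive utilities. ESA. arXiv:1603.07210.

Bogomolnaia, A., Moulin, H., 2004. Random matching under dichotomous preferences. \emph{Econometrica} 72, 257--279.

Braverman, M., Liu, J., Xue, E., Zhou, C., 2026. Hardness of approximate Hylland--Zeckhauser equilibria. arXiv:2606.00951.

Budish, E., 2011. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy} 119, 1061--1103.

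Chen, T., Chen, X., Peng, B., Yannakakis, M., 2022. Computational hardness of the Hylland--Zeckhauser scheme. SODA.

Chen, X., Paparas, D., Yannakakis, M., 2017. The complexity of non-monotone markets. \emph{Journal of the ACM} 64(3).

Chen, X., Teng, S.-H., 2009. Spending is not easier than trading: On the computational equivalence of Fisher and Arrow--Debreu equilibria. ISAAC.

Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T., 2022. Pure-Circuit: Strong inapproximability for PPAD. FOCS. arXiv:2209.15149.

Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T., 2024. Constant inapproximability for Fisher markets. EC. arXiv:2605.10802.

Devanur, N., Papadimitriou, C., Saberi, A., Vazirani, V., 2008. Market equilibrium via a primal--dual algorithm for a convex program. \emph{Journal of the ACM} 55(5).

Eisenberg, E., 1961. Aggregation of utility functions. \emph{Management Science} 7, 337--350.

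Frank, A., Tardos, \'E., 1988. Generalized polymatroids and submodular flows. \emph{Mathematical Programming} 42, 489--563.

Goldberg, P., Hollender, A., Tyrovolas, G., 2026. Strengthening the constant inapproximability of Fisher markets. arXiv:2612.38021.

Gul, F., Pesendorfer, W., Zhang, M., 2019. Market design and Walrasian equilibrium. Working paper, Princeton University.

Gul, F., Stacchetti, E., 1999. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory} 87, 95--124.

Hylland, A., Zeckhauser, R., 1979. The efficient allocation of individuals to positions. \emph{Journal of Political Economy} 87, 293--314.

Kurokawa, D., Procaccia, A., Shah, N., 2015. Leximin allocations in the real world. EC.

Ortega, J., 2017. Multi-unit assignment under dichotomous preferences. arXiv:1703.10897.

Othman, A., Papadimitriou, C., Rubinstein, A., 2016. The complexity of fairness through equilibrium. \emph{ACM Transactions on Economics and Computation} 4(4).

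Panageas, I., Shein, A., Taherijam, S., Vazirani, V., 2026. Exploring the tractability frontier of Hylland--Zeckhauser models. arXiv:2610.35848.

Papadimitriou, C., Peng, B., 2021. Public goods games in directed networks. EC.

Schaefer, T., 1978. The complexity of satisfiability problems. STOC.

Schrijver, A., 2003. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer.

Vazirani, V., Yannakakis, M., 2011. Market equilibrium under separable, piecewise-linear, concave utilities. \emph{Journal of the ACM} 58(3).

Vazirani, V., Yannakakis, M., 2025. Computational complexity of the Hylland--Zeckhauser scheme for one-sided matching markets. \emph{SIAM Journal on Computing}. arXiv:2004.01348.

\endgroup
\end{document}
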